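# A Sharp Proof Rule for the Rate of Almost-Sure Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rule of McIver, Morgan, Kaminski and Katoen proves almost-sure termination of loops with discrete probabilistic choice and demonic choice, using a super-martingale $V$ and two progress functions $p,d$. It says nothing about how long termination takes. We show that its hypotheses bound the probability of exceeding $H^2/(p(H)d(H)^2)$ iterations by $18V/H$. This is optimal up to a constant factor whenever $p$ is somewhere at most $1/2$. However, for loops with tails of order $n^{-\alpha}$, $\alpha\le1$, the exponent that $p,d$ can guarantee is in the worst case only $\alpha/3$.

Our main result is a more general rule that removes this loss. For a class of regular rates $\varphi$, from arbitrarily slow to exponential, it proves every true tail bound $W/\varphi(n)$ in which $W$ is a super-martingale, up to constant factors in time and probability. It therefore proves every true tail bound of regular, at most polynomial, rate up to a logarithmic factor. Some logarithmic loss is unavoidable for bounds of this form.

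## 1 Introduction

A probabilistic loop is *almost-surely terminating* (AST) if the probability $q_n$ that it runs for more than $n$ iterations tends to zero. For many such loops the expected running time is infinite, and the natural measure of efficiency is then the rate at which $q_n$ decays. Two examples, over the natural numbers, are

$$\texttt{while}\,(x>0)\ \{\,x:=x-1\ \ {}_{1/2}\oplus\ \ x:=x+1\,\},\tag{1}$$

$$\texttt{while}\,(x>0)\ \{\,x:=0\ \ {}_{1/(x+1)}\oplus\ \ x:=x+1\,\}.\tag{2}$$

For the symmetric random walk (1), $q_n$ has order $n^{-1/2}$. For the "escaping spline" (2) it is exactly $x/(x+n)$.

McIver et al. [2018] prove both loops AST with one rule, which we call the *$p,d$-rule*. It asks for a super-martingale that, from value $v$, falls by at least $d(v)$ with probability at least $p(v)$. Majumdar and Sathiyanarayana [2025] later proved it complete for programs over the rationals with bounded nondeterminism. Both results are qualitative. The closest quantitative rule, that of Huang et al. [2018], needs a fixed amount of progress at every state. It gives $O(n^{-1/2})$ for bounded steps and $O(n^{-1/6})$ otherwise.

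Three themes remain. **Theme (A)** is the rate that the $p,d$-rule's hypotheses actually imply. **Theme (B)** is the gap between that rate and the true one. **Theme (C)** is whether some rule, still local and with no iteration counter, is complete for rates.

**Our contribution** addresses all three.

- **(A)** We determine the worst-case tail for given $p,d$ up to an absolute constant, provided $p$ is somewhere at most $1/2$. The upper bound needs no such proviso, and it improves Huang et al.'s $n^{-1/6}$ to the optimal $n^{-1/2}$.
- **(B)** For tails $O(n^{-\alpha})$ with $\alpha\le1$, some $p,d$ guarantee each exponent below $\alpha/3$. There are loops for which no $p,d$ guarantee more than $\alpha/3$.
- **(C)** We give a rule that contains the $p,d$-rule. For regular rates, and up to constant factors, it proves every tail bound whose dependence on the initial state is a super-martingale. This includes the exact orders for (1) and (2).

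Distributions are discrete throughout. Demonic choice is allowed, and the state space need not be countable.

## 2 Overview

Informally, the new rule is as follows.

> Find a variant $U\ge1$ whose expected value shrinks on each iteration by a fraction $r(U)$, where $r$ is positive and non-increasing. Find also a super-martingale $V\ge U^2$. Let $g(n)$ be the value reached at time $n$ by a quantity that starts at 1 and *grows* at relative rate $r$. Then the loop outlasts $3n$ iterations with probability at most $6V/g(n)^2$.

The variant alone gives a bound of order $U/g(n)$. The super-martingale squares it.

Section 3 fixes notation. Section 4 proves the rule and derives the $p,d$-rule from it, and Section 5 gives case studies. Section 6 proves optimality and completeness. Section 7 reviews related work, and Section 8 discusses limitations.

## 3 Preliminaries

### 3.1 Programming Language and Semantics

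We use pGCL [McIver and Morgan 2005]. A program $Com$ takes each state $\sigma\in\Sigma$ to a non-empty set of discrete sub-distributions on $\Sigma$, its *outcomes*, from which a demon chooses. For bounded $f\ge0$, the value $\mathsf{wp}.Com.f(\sigma)$ is the infimum of the expected values $\mathcal E_\Delta f$ over the outcomes $\Delta$.

We write $[A]$ for the indicator of a predicate $A$, and $a\ominus b$ for $\max\{a-b,0\}$. *Antitone* means non-increasing.

### 3.2 Invariants, Super-Martingales and Tail Probabilities

Fix a loop $\texttt{while}\,(G)\,\{Com\}$ and a *standard invariant* $I$, meaning $[G\wedge I]\le\mathsf{wp}.Com.[I]$. Let $S$ be the set of states satisfying $G\wedge I$. Every outcome from $S$ has total mass one and is supported in $I$.

Functions on $S$ are extended by zero outside $S$. For $f\ge0$ and $\sigma\in S$, define

$$Kf(\sigma)=\sup\{\mathcal E_\Delta f:\ \Delta\text{ an outcome of }Com\text{ from }\sigma\}.$$

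For a loop-free body, $K$ is computed from the program text like $\mathsf{wp}$, with $\max$ at demonic choices. It is monotone, positively homogeneous and countably subadditive, and $K1\le1$. A *super-martingale* is a finite-valued $V\ge0$ with $KV\le V$ on $S$.

The *tail probabilities* are $q_n=K^n1$. They decrease with $n$, and $q_n(\sigma)$ is the worst-case probability of more than $n$ iterations from $\sigma$.

To connect them with $\mathsf{wp}$, put $X_0=[\neg G]$ and $X_{n+1}=[\neg G]+[G]\cdot\mathsf{wp}.Com.X_n$. By induction $X_n=1-q_n$ on $I$. The loop's weakest pre-expectation of $1$ is $\sup_nX_n$. So the loop is AST from $I$ exactly when $q_n\to0$ pointwise on $S$.

**Theorem 3.1 (The $p,d$-rule; existing: McIver et al. 2018, Thm. 4.1).** *Let $V\colon\Sigma\to\mathbb R_{\ge0}$, and let $p\colon\mathbb R_{>0}\to(0,1]$ and $d\colon\mathbb R_{>0}\to\mathbb R_{>0}$ be antitone. Suppose that $V>0$ on $S$ and that, for all $R,H>0$,*

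$$p(R)\cdot[G\wedge I\wedge V{=}R]\le\mathsf{wp}.Com.[V\le R-d(R)],$$

$$[G\wedge I]\cdot(H\ominus V)\le\mathsf{wp}.Com.(H\ominus V).$$

*Then the loop is AST from $I$.*

We call such $(V,p,d)$ a *$p,d$-certificate*. The last hypothesis is equivalent to $\mathcal E_\Delta V\le V(\sigma)$ for every outcome $\Delta$ from every $\sigma\in S$ [ibid., App. B]. Setting $V$ to zero outside $S$ preserves all the hypotheses, so we assume this has been done.

## 4 A New Proof Rule for the Rate of Termination

### 4.1 Statement, Informal Explanation and Example

**Theorem 4.1 (Rate rule for loops).** *Let $U,V$ be real-valued functions on $S$, and let $r\colon[1,\infty)\to(0,1]$ be antitone. Suppose that on $S$*

1. *$1\le U$ and $U^2\le V$;*
2. *$KU\le(1-r(U))\cdot U$ (progress);*
3. *$KV\le V$ (super-martingale).*

*Let $g\colon[0,\infty)\to[1,\infty)$ be the inverse of*

$$\Theta(h)=\int_1^h\frac{du}{u\,r(u)}.$$

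*Then for every $n\in\mathbb N$,*

$$q_{3n}\le\frac{6V}{g(n)^2}.$$

*In particular the loop is AST from $I$.*

The function $\Theta$ is continuous, strictly increasing and at least $\ln h$. So $g$ is well defined and tends to infinity. We call $(U,V,r)$ a *rate certificate*.

There are three differences from Theorem 3.1.

- Progress is measured by one function $r$. It can come from random fluctuation, from a steady drift, or from a small chance of a large fall.
- The variant may differ from the super-martingale, though $U=\sqrt V$ often suffices.
- The conclusion is quantitative.

For the spline (2), take the martingale $V=x$ and $U=\sqrt x$. Then

$$KU=U\sqrt{1-\tfrac1{x+1}}\le U\bigl(1-\tfrac1{4x}\bigr).$$

So $r(u)=1/(4u^2)$ will do, and $g(n)^2=1+n/2$. The rule gives $q_{3n}\le12x/(n+2)$, which is the true order.

### 4.2 Rigorous Proof of Theorem 4.1

The proof has three steps.

- **A.** Progress alone bounds $q_n$ by a multiple of $U/g(n)$.
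- **B.** Since $V$ limits the contribution of large values of $U$, the expected value of $U$ itself decays like $V/g(n)$.
- **C.** We apply B to the first part of a run and A to the rest.

*Proof.* For $t,s\ge0$, antitonicity of $r$ gives

$$s=\int_{g(t)}^{g(t+s)}\frac{du}{u\,r(u)}\ge\frac{\ln\bigl(g(t+s)/g(t)\bigr)}{r(g(t))}.$$

That is,

$$g(t+s)\le g(t)\,e^{s\,r(g(t))}.\tag{3}$$

**A.** *For all $n$ we have $q_n\le eU/g(n)$.*

The case $n=0$ follows from $U\ge1$. Assume the claim for $n$, and fix a state. If $eU\ge g(n+1)$ there, the claim for $n+1$ is trivial. Otherwise $U<g(n+1)/e\le g(n)$, by (3) and $r\le1$. Hence $r(U)\ge r(g(n))$, and by (3) again

$$q_{n+1}\le\frac{e\,KU}{g(n)}\le\frac{eU\,e^{-r(g(n))}}{g(n)}\le\frac{eU}{g(n+1)}.$$

**B.** *For all $n$ we have $K^nU\le2V/g(n/2)$.*

For every $h\ge1$,

$$KU\le(1-r(h))\,U+r(h)\,V/h.\tag{4}$$

Where $U\le h$, this follows from progress and $r(U)\ge r(h)$. Where $U>h$, it follows from $KU\le U$ and $U\le U^2/h\le V/h$.

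The claim holds for $n=0$ because $U\le V$. Assume it for $n$, and apply $K^n$ to (4) with $h=g(n/2)$. Since $K^nV\le V$,

$$K^{n+1}U\le(1-r(h))\frac{2V}h+r(h)\frac Vh=\frac{2V}h\Bigl(1-\frac{r(h)}2\Bigr)\le\frac{2V}{g((n+1)/2)}.$$

The last step is (3) with $s=1/2$.

**C.** Combining A and B,

$$q_{3n}=K^{2n}q_n\le\frac e{g(n)}K^{2n}U\le\frac{2eV}{g(n)^2}\le\frac{6V}{g(n)^2}.\qquad\square$$

### 4.3 The $p,d$-Rule as a Special Case

**Corollary 4.2.** *Let $V$ be a super-martingale that is positive on $S$, and let $s\colon\mathbb R_{>0}\to\mathbb R_{>0}$ be antitone. Suppose that every outcome $\Delta$ from every $\sigma\in S$ satisfies*

$$\mathcal E_\Delta\,(V(\sigma)\ominus V)^2\ge s(V(\sigma)).$$

*Put $\tau(H)=H^2/s(H)$. Then for all $H>0$,*

$$q_n\le18\,V/H\qquad\text{whenever }n\ge\tau(H).$$

*In particular this holds for every $p,d$-certificate, with*

$$\tau(H)=\frac{H^2}{p(H)\,d(H)^2}.$$

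*Proof.* Since $s$ is antitone,

$$\tau(v)\le\tau(h)\,(v/h)^2\qquad\text{for }v\le h.\tag{5}$$

The hypothesis forces $s(V)\le V^2$, that is $\tau(V)\ge1$, on $S$. By (5), therefore, $a=\inf_SV$ is positive and $\tau(v)\ge1$ for all $v>a$.

We apply Theorem 4.1 to the super-martingale $V/a$, with

$$U=\sqrt{V/a},\qquad r(u)=\min\{1,\ 1/(8\tau(au^2))\}.$$

Only progress needs checking. Fix $\sigma$ and an outcome $\Delta$, and let $Y=V/V(\sigma)$, so that $\mathcal E_\Delta Y\le1$. We have

$$\sqrt Y=\tfrac12(1+Y)-\tfrac12(1-\sqrt Y)^2\le\tfrac12(1+Y)-\tfrac18(1\ominus Y)^2.$$

Thus $\mathcal E_\Delta\sqrt Y\le1-1/(8\tau(V(\sigma)))$, which is progress.

Now let $h=H/3$. If $h\le a$, the claimed bound exceeds 1. Otherwise (5) gives

$$\Theta\bigl(\sqrt{h/a}\bigr)=4\int_a^h\tau(v)\,\frac{dv}v\le2\tau(h).$$

Let $m=\lceil2\tau(h)\rceil$. Then $g(m)^2\ge h/a$ and $3m\le9\tau(h)\le\tau(H)\le n$. Hence $q_n\le q_{3m}\le6V/h=18V/H$.

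A $p,d$-certificate satisfies the hypothesis with $s=pd^2$. $\square$

## 5 Case Studies

### 5.1 Random Walks with Unbounded Steps

*Description of the loops.* Suppose that $V\ge0$ and $\delta>0$, and that every outcome $\Delta$ from every $\sigma\in S$ satisfies

$$\mathcal E_\Delta V\le V(\sigma),\qquad\mathcal E_\Delta|V-V(\sigma)|\ge\delta.$$

These are the conditions under which Huang et al. [2018, Prop. 2 and Remark 3] obtain the tail bound $O(n^{-1/6})$.

*Proof of a tail bound.* Averaging the two conditions gives $\mathcal E_\Delta(V(\sigma)\ominus V)\ge\delta/2$. This remains true when $V$ is set to zero outside $S$. By Jensen's inequality, Corollary 4.2 applies with $s=\delta^2/4$. For $n\ge1$ it gives

$$q_n\le\frac{36\,V}{\delta\sqrt n}.$$

Program (1) shows that this order is optimal.

### 5.2 The Two-Dimensional Random Walk

*Description of the loop.* While $(x,y)\in\mathbb Z^2$ is not the origin, it moves to one of its four neighbours, chosen uniformly.

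*Proof of a tail bound.* Put $z=x^2+y^2$. Let $V=\ln(63(2z-1))$ for $z\ge1$, and $V=0$ at the origin. (Logarithmic super-martingales for this walk are classical; see Popov [2021, Ch. 2].)

For $z\ge2$, let $a=2z+1$. The product of the four neighbouring values of $2z-1$ is

$$(a^2-16x^2)(a^2-16y^2)\le(a^2-8z)^2=(2z-1)^4.$$

For $z=1$, the neighbouring values of $V$ sum to $3\ln63+\ln(7\cdot3\cdot3)=4\ln63$. So $V$ is a super-martingale.

Moving the coordinate of larger absolute value towards zero lowers $z$ by at least $\sqrt{z/2}$. It therefore lowers $V$ by at least $(2z)^{-1/2}\ge e^{-V/2}$. Thus $p=1/4$ and $d(v)=e^{-v/2}$ complete a $p,d$-certificate.

Here $\tau(H)=4H^2e^H\le e^{3H}$, so $q_n\le54V/\ln n$ for $n\ge2$. The order $1/\ln n$ is exact [Dvoretzky and Erdős 1951].

### 5.3 The Doubler

*Description of the loop.* Fix $0<\alpha\le1$, and let $c=2^{-\alpha}$. The invariant says that $x,y\in\mathbb N$ and $y\le x$.

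```
while (x > 0) {
  if (y > 0) { y := y-1 }
  else { { {x := 2x; y := x}  c⊕  {x := 0} }  (1/x)⊕  skip }
}
```

Each round counts down from $x$ and then waits a geometric time of mean $x$. It ends by doubling $x$ or by stopping.

From $(1,1)$ the loop reaches $(2^k,2^k)$ with probability $2^{-\alpha k}$. Hence $q_{2^k}(1,1)\ge2^{-\alpha k}$, and the tail exponent is at most $\alpha$.

*Proof of a tail bound.* Let $\varepsilon=2^{\alpha/4}-1$ and $\eta=1-2^{-\alpha/4}$, and take

$$V=2x^\alpha,\qquad U=x^{\alpha/2}(1+\varepsilon y/x),\qquad r(u)=\eta\,u^{-2/\alpha}.$$

Then $1\le U$, $U^2\le V$ and $KV=V$. For progress there are two cases.

- If $y>0$, then $KU=U-\varepsilon x^{\alpha/2}/x\le(1-\eta/x)\,U$.
- If $y=0$, then $KU=(1-1/x)\,U+2^{-\alpha/4}U/x=(1-\eta/x)\,U$.

Since $x\le U^{2/\alpha}$, we have $r(U)\le\eta/x$, so progress holds. Theorem 4.1 gives

$$q_{3n}\le\frac{12\,x^\alpha}{(1+2\eta n/\alpha)^\alpha},$$

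which has the true exponent. We show in §6.2 that no choice of $p,d$ comes close.

## 6 Optimality and Completeness

### 6.1 The Bound from $p,d$ Is Sharp

In this subsection and the next, $\tau(H)=H^2/(p(H)d(H)^2)$.

**Theorem 6.1.** *Let $p,d$ be as in Theorem 3.1, and let $b>0$ satisfy $p(b)\le1/2$ and $d(b)\le b$. There is a loop in one variable $x$, without demonic choice and with $b\in S$, that has $(x,p,d)$ as a $p,d$-certificate and satisfies*

$$q_n(x)\ge\frac x{40H}\qquad\text{whenever }x\in S,\ x\le H\text{ and }n\le\tau(H).$$

Such a $b$ exists whenever $p$ is somewhere at most $1/2$. Together with Corollary 4.2, this determines the worst case up to an absolute constant.

*Proof.* By rescaling $x$, assume $b=1$. For $k\ge0$, let $\delta_k$ be the least power of two, with integer exponent, that is at least $d(2^k)$. Then $\delta_k\le1$ and $\delta_k<2d(2^k)$, and $\delta_k$ is a multiple of $\delta_{k+1}$.

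Let *block $k$* consist of the multiples of $\delta_k$ in $(2^k,2^{k+1}]$. The invariant comprises $0$, $1$ and all the blocks, and the guard is $x>0$.

- From $1$, move to $0$ or to $2$, with probability $1/2$ each.
- From block $k$, move by $+\delta_k$ or by $-\delta_k$, with probability $p(2^k)$ each, and otherwise stay.

These moves preserve the invariant, and $x$ is a martingale with steps of size at most 1. Antitonicity of $p,d$ gives the progress condition of Theorem 3.1.

Let $h=4H$ and choose $k$ with $h\le2^k<2h$. The walk almost surely leaves the finite set of states in $(0,2^{k+1})$. It does so either at $0$ or at a value at most $2^{k+1}+1\le5h$. By optional stopping, it reaches $[2^{k+1},\infty)$ with probability at least $x/(5h)$.

From then on, while the walk stays above $2^k$, each step has variance at most $8p(h)d(h)^2$. By Kolmogorov's maximal inequality, the probability that it falls to $2^k$ or below within $n$ further steps is at most

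$$\frac{8n\,p(h)d(h)^2}{4^k}\le\frac{8n}{\tau(h)}\le\frac12.$$

The last step uses $\tau(h)\ge16\tau(H)\ge16n$, from (5). Thus $q_n(x)\ge x/(10h)$. $\square$

### 6.2 The $p,d$-Rule Can Lose Two Thirds of the Exponent

Say that $p,d$ *guarantee exponent $\beta$* if every loop having a certificate with those $p,d$ satisfies $q_n(\sigma)=O(n^{-\beta})$ for all $\sigma\in S$.

**Theorem 6.2.** *Let $0<\alpha\le1$.*

*(a) If $q_n(\sigma)=O(n^{-\alpha})$ for all $\sigma\in S$, then for each $0<\beta<\alpha$ the loop has a $p,d$-certificate whose $p,d$ guarantee exponent $\beta/3$.*

*(b) The Doubler has $q_n=O(n^{-\alpha})$. But in every $p,d$-certificate for it whose invariant contains $(1,1)$, the functions $p,d$ guarantee no exponent above $\alpha/3$.*

*Proof.* (a) Let $w_n=(n+1)^\beta-n^\beta$, a decreasing sequence, and let $V=\sum_{n\ge0}w_nq_n$. Then $1\le V<\infty$ on $S$, and

$$KV\le\sum_nw_nq_{n+1}=V-\sum_nw_n(q_n-q_{n+1}).$$

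At a given state, let $m=\lfloor(2V)^{1/\beta}\rfloor$. Since $V\ge(m+1)^\beta q_m$, we have $q_m\le1/2$. Therefore

$$V-KV\ge\tfrac12w_{m-1}\ge\tfrac\beta2m^{\beta-1}\ge2d(V),\qquad\text{where }d(v)=\tfrac\beta4(2v)^{1-1/\beta}.$$

By Markov's inequality, $V$ falls by at least $d(V)$ with probability at least $p(V)$, where $p(v)=d(v)/v$. Use these formulas for $v\ge1$, and extend them as constants below 1. Then $\tau(H)=O(H^{3/\beta})$, and Corollary 4.2 applies.

(b) Let $(V,p,d)$ be such a certificate, and put $H_k=2^{\alpha k}V(1,1)$. The super-martingale property says that $V$ does not increase during a countdown, and that $V(2x,2x)\le2^\alpha V(x,0)$. Hence $V(2^k,y)\le H_k$ for all $y\le2^k$.

Each of the $2^k$ countdown steps at $x=2^k$ lowers $V$ by at least $d(H_k)$. So $d(H_k)\le2^{-k}H_k$.

The state $(2^k,0)$ changes with probability only $2^{-k}$. So $p(H_k)\le2^{-k}$.

Together these give $\tau(H_k)\ge8^k$. Theorem 6.1 with $b=H_1$ now provides a loop with the same $p,d$ for which $q_n(b)\ge n^{-\alpha/3}/40$ at $n=8^k$, for all $k\ge1$. $\square$

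### 6.3 The New Rule Is Complete for Regular Rates

A *rate* is a continuous, piecewise $C^1$, strictly increasing and unbounded function $\varphi$ on $[0,\infty)$ with $\varphi(0)=1$. Write $\psi$ for the right derivative of $\ln\varphi$. The rate is *regular*, with constant $L\ge1$, if it is of one of two kinds.

- *Slow:* $\psi(t)\le L/(t+1)$ for all $t$.
- *Fast:* $\psi$ is antitone, $t\psi(t)$ is non-decreasing, and $\psi(0)\le L$.

Slow rates include $(1+t)^\alpha$ for every $\alpha>0$, logarithms, and functions of arbitrarily slow growth. Fast rates include $\exp((1+t)^\beta-1)$ for $0<\beta\le1$.

Theorem 4.1 bounds $q_n$ by a super-martingale divided by a function of $n$. The converse is that, for regular rates, every true bound of that shape is provable up to constants.

**Theorem 6.3 (Completeness for rates).** *Let $\varphi$ be a regular rate with constant $L$. Let $W$ be a super-martingale such that $q_n\le W/\varphi(n)$ on $S$ for all $n$. Then there is a rate certificate $(U,V,r)$ with*

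$$V=36e^L\,W\qquad\text{and}\qquad g(t)^2\ge\varphi(t/C)\ \text{ for all }t,\qquad\text{where }C=32Le^{L/2}.$$

The difficulty is that $W$ need not make any progress in a single step. We proceed as follows.

- **A.** For each time horizon $m$ we build a function $F_m$ that shrinks in expectation, up to an error controlled by $W$.
- **B.** We add a multiple of that error, and let each state choose the horizon that minimises the sum.
- **C.** Minimality forces the error to be small at the chosen horizon, which gives progress.

*Proof.* Put $\gamma=\sqrt\varphi$ and $\Lambda=e^{L/2}$. Let $\rho(t)=1/(t+1)$ if $\varphi$ is slow, and $\rho=\psi/L$ otherwise. In both cases:

- (R1) $0<\rho\le1$, $\rho$ is antitone, and $t\rho(t)$ is non-decreasing.
- (R2) $\psi\le L\rho$, and so $1<\gamma(m+1)/\gamma(m)\le\Lambda$.
- (R3) $2\gamma(t)\,e^{-t\rho(t)/4}\ge\gamma(t/2)$.

For (R3), the slow case has $t\rho(t)\le1$. The fast case has $\ln\gamma(t)-\ln\gamma(t/2)\ge t\psi(t)/4\ge t\rho(t)/4$.

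**A.** *The functions $F_m$.* For $m\in\mathbb N$ and $n\in\mathbb N\cup\{\infty\}$, define

$$f_m(n)=\gamma(m)\exp\bigl(-\rho(m)(m\ominus n)/4\bigr),$$

and set $f_m(-1)=0$. Let

$$F_m=\sum_{n=0}^m\bigl(f_m(n)-f_m(n-1)\bigr)\,q_n.$$

The coefficients are non-negative.

Fix a state in $S$, and let $Z$ be a random variable in $\mathbb N\cup\{\infty\}$ with $\Pr(Z\ge n)=q_n$. Then $F_m=\mathbb E f_m(Z)$, so

$$f_m(0)\le F_m\le\gamma(m).\tag{6}$$

Since $Kq_n=q_{n+1}$, subadditivity gives $KF_m\le\mathbb E f_m(Z-1)$. With $\lambda=e^{-\rho(m)/4}$ we have

$$f_m(Z-1)\le\lambda f_m(Z)+(1-\lambda)\,\gamma(m)\,[Z>m].$$

Also $\Pr(Z>m)\le q_m\le W/\gamma(m)^2$. Therefore

$$KF_m\le F_m-(1-\lambda)\bigl(F_m-W/\gamma(m)\bigr).\tag{7}$$

Finally, by (R1), the quantity $\rho(m)(m\ominus n)=m\rho(m)\ominus n\rho(m)$ is non-decreasing in $m$. So $f_{m+1}\le\kappa f_m$, where $\kappa=\gamma(m+1)/\gamma(m)$, and

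$$F_{m+1}\le\kappa F_m.\tag{8}$$

**B.** *The variant.* Define

$$B_m=\frac{2\Lambda W}{\gamma(m)}+F_m,\qquad U=2\min_mB_m.$$

By (6) and (R3),

$$2B_m\ge\gamma(m/2).\tag{9}$$

The right side tends to infinity, so the minimum is attained. Inequality (9) also gives $U\ge1$.

We have $W\ge q_0=1$. By (R2), the least $m$ with $\gamma(m)\ge\sqrt W$ satisfies $\gamma(m)\le\Lambda\sqrt W$. For that $m$, (6) gives $B_m\le3\Lambda\sqrt W$. Hence $U^2\le36\Lambda^2W=V$, and conditions 1 and 3 of Theorem 4.1 hold.

**C.** *Progress.* Fix a state, and let $m$ attain the minimum there. By (8),

$$\frac{2\Lambda W}{\gamma(m)}+F_m\le B_{m+1}\le\frac{2\Lambda W}{\kappa\,\gamma(m)}+\kappa F_m.$$

Rearranging and dividing by $(\kappa-1)/\kappa>0$ gives $2\Lambda W/\gamma(m)\le\kappa F_m\le\Lambda F_m$. Thus

$$W/\gamma(m)\le F_m/2\qquad\text{and}\qquad B_m\le2\Lambda F_m.$$

Now $U\le2B_m$ at every state, with equality at this one. Using (7), $KW\le W$ and $1-\lambda\ge\rho(m)/8$, we get

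$$KU\le2KB_m\le2B_m-(1-\lambda)F_m\le\Bigl(1-\frac{\rho(m)}{32\Lambda}\Bigr)U.$$

Let $t=\gamma^{-1}(U)$. By (9) we have $m\le2t$, so (R1) gives $\rho(m)\ge\rho(2t)\ge\rho(t)/2$. Progress therefore holds with the antitone function

$$r(u)=\frac{\rho(\gamma^{-1}(u))}{64\Lambda}.$$

Finally, substituting $u=\gamma(s)$ and using (R2),

$$\Theta(\gamma(t))=32\Lambda\int_0^t\frac{\psi(s)}{\rho(s)}\,ds\le Ct\qquad\text{for all }t\ge0.$$

Hence $g(Ct)\ge\gamma(t)$. $\square$

The next result assumes no super-martingale at all.

**Corollary 6.4.** *Let $\chi$ be a regular rate and $0<\varepsilon<1$. Suppose $q_n(\sigma)=O(1/\chi(n))$ for every $\sigma\in S$, where the constant may depend on $\sigma$. Then there is a rate certificate from which Theorem 4.1 gives*

*(a) $q_n=O\bigl((\ln\chi(n))^{1+\varepsilon}/\chi(n)\bigr)$, if $\chi$ is slow;*

*(b) $q_n=O\bigl(\chi(cn)^{-(1-\varepsilon)}\bigr)$ for some $c>0$, if $\chi$ is fast.*

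*If $S$ is countable and the loop is AST from $I$, the hypothesis holds for some slow $\chi$.*

*Proof.* Take $\varphi=\chi/(1+\frac12\ln\chi)^{1+\varepsilon}$ in case (a), and $\varphi=\chi^{1-\varepsilon}$ in case (b). Then $\varphi$ is a regular rate of the same kind as $\chi$, and $\int_0^\infty d\varphi/\chi<\infty$. Hence

$$W=1+\sum_{n\ge1}\bigl(\varphi(n)-\varphi(n-1)\bigr)\,q_n$$

is finite on $S$. It is a super-martingale because $Kq_n\le q_n$. It satisfies $W\ge\varphi(n)q_n$ because $q_n$ decreases.

Apply Theorem 6.3. In the slow case the constant factor in time can be dropped, since $\varphi(at)\le a^L\varphi(t)$ for $a\ge1$.

For the last claim, enumerate $S$ as $\sigma_1,\sigma_2,\dots$, and put $n_0=0$. Choose $n_k\ge2n_{k-1}+1$ with $q_{n_k}(\sigma_i)\le2^{-k}$ for all $i\le k$. Set $\chi(n_k)=2^k$, and interpolate $\ln\chi$ linearly in $\ln(t+1)$. This rate is slow with $L=1$, and $q_n(\sigma_i)\le2/\chi(n)$ for $n\ge n_i$. $\square$

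Thus the new rule proves every polynomial exponent below the true one. It proves exponential and stretched-exponential tails up to the constant in the exponent.

## 7 Review of Related Work

**McIver and Morgan [2016, §5]** give a "$\nabla$-rule", in which the variant's expected value falls by an antitone amount. They relate it to $p,d$-progress by composing the variant with a concave function. Our use of $\sqrt V$ in Corollary 4.2 follows that idea, and the Markov-inequality step in Theorem 6.2(a) is theirs.

**Majumdar and Sathiyanarayana [2025]** separate the super-martingale from the variant, and prove relative completeness both of their rule and of the $p,d$-rule. **Labbadi et al. [2026]** give a complete rule of that kind for general Markov processes. These AST rules do not bound $q_n$. The diagonal sum of bounded super-martingales in Corollary 6.4 follows the former paper and **Mertens et al. [1978]**.

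**Chatterjee and Fu [2017]** and **Huang et al. [2018]** obtain the tail bounds discussed in §5.1. For bounded steps and constant progress, the order $n^{-1/2}$ is also a textbook estimate [Levin et al. 2009, Ch. 17]. **Kura et al. [2019]** derive tail bounds from higher moments of the running time, which must then be finite.

**Aspandiiarov et al. [1996]** and **Douc et al. [2004]** bound passage-time moments by drift conditions. Step A of §4.2 is a standard argument of that kind. **Denisov et al. [2016]** obtain sharp tails for one-dimensional chains with specified asymptotic drift and variance. **Bernou [2020]** characterises hitting-time moments by a Lyapunov function that depends on time, whereas our certificates depend on the state only.

**Cañizo and Mischler [2021]** interpolate between two Lyapunov functions to obtain rates of convergence to equilibrium. Inequality (4) is such an interpolation, and composing two decay estimates as in Step C of §4.2 goes back to **Nash [1958]**. What we add is their use for exact termination rates under demonic choice, together with the optimality and converse theorems of §6.

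## 8 Theoretical Issues, Limitations and Caveats

### 8.1 Why Two Functions?

Step A of §4.2 is itself a proof rule, using $U$ alone, but it cannot give the true order for the spline (2).

To do so it would need $\Theta(h)=O(h)$. Since $\Theta(eh)\ge1/r(h)$, the product $u\,r(u)$ would then be bounded away from zero. So $U$ would fall in expectation by a fixed amount on every iteration, making the expected running time finite. For the spline it is infinite.

### 8.2 The Logarithm Cannot Be Removed

**Proposition 8.1.** *There is a loop with $q_n(\sigma)=O(1/n)$ for every $\sigma\in S$, for which no super-martingale $W$ satisfies $q_n\le W\ln(n+2)/(n+1)$ for all $n$.*

*Proof.* Consider this loop over the natural numbers.

```
while (x > 0) {
  if (y > 0) { y := y-1; if (y = 0) { x := 0 } }
  else { {x := 2x}  1/2⊕  {y := x} }
}
```

From $x,y>0$ it makes exactly $y$ iterations. From $(x,0)$ with $x>0$, it makes $j+1+2^jx\le2^{j+1}x$ iterations with probability $2^{-j-1}$. So $q_n(x,0)\le2x/n$.

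Suppose $W$ exists. Taking $n=2^k-1$ at the state $(2^k,2^k)$ gives $W(2^k,2^k)\ge2^k/(k+1)$. The super-martingale property then gives

$$W(1,0)\ge\sum_{k\ge0}2^{-k-1}\,W(2^k,2^k)=\infty,$$

a contradiction. $\square$

So Corollary 6.4(a) fails for $\varepsilon=0$. It would fail in the same way for any rule whose tail bound is a super-martingale times a function of $n$.

### 8.3 Scope

Our completeness is semantic: we show that certificates exist, not that they lie in a given assertion language or can be found automatically. Rates that are not regular are covered by soundness but not by Theorem 6.3. We count iterations of the loop, so an inner loop counts as part of a single step. The constants have not been optimised.

## 9 Conclusion

A $p,d$-certificate implies an explicit tail bound, which is sharp whenever $p$ is somewhere at most $1/2$. That bound can nevertheless capture only a third of the true exponent.

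Theorem 4.1 repairs this by changing how progress is measured. For regular rates it proves, up to constant factors, every tail bound controlled by a super-martingale. Extending the completeness theorem to continuous sampling, and synthesising rate certificates, remain open.
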